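# Most Weight Sharing is Invisible to Backpropagation, Even When Features Are Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex-valued layer is a real layer in which every weight is used twice. Tan et al. [2022] showed that, for split activations, this sharing leaves no trace in the kernel limit, where features do not move. They suggested sorting architectures into classes with the same training dynamics. In this paper, we study the class of the dense real network in the feature-learning limit, allowing arbitrary linear weight sharing in the hidden layers. We first give an explicit necessary and sufficient condition for a bounded sharing scheme to train like a dense layer. It implies that complex, quaternion and octonion networks on real inputs learn the same features as real networks. For a signed multiplication table, it says that two tables of signs are Hadamard matrices. We then find how much sharing a layer of width $n$ can bear. Every balanced scheme with $p$ orthogonal, equally scaled parameter directions, placed between fixed random signs, follows the dense dynamics with error $\sqrt{n/p}$ up to logarithms, and this rate is optimal. Thus $n\,\mathrm{polylog}(n)$ parameters reproduce the training of $n^2$, while no scheme with $O(n)$ parameters does.

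## 1 Introduction

Many architectures replace a dense weight matrix by one with fewer free parameters. Examples are complex and quaternion layers [Trabelsi et al., 2018, Parcollet et al., 2019], circulant and block-circulant layers [Cheng et al., 2015, Ding et al., 2017], and training in a random subspace [Li et al., 2018]. Sometimes the hope is that the constraint changes what is learned, as has been argued for complex multiplication [Hirose and Yoshida, 2012]. Sometimes the hope is that it saves parameters and changes nothing.

Tan et al. [2022] made this comparison precise for complex networks. They proved that a wide complex multi-layer perceptron (MLP) with a split activation has the neural tangent kernel [Jacot et al., 2018] of a real MLP. However, hidden features are frozen in the kernel limit. When features are learned, every update to a shared weight also moves the other neurons that use it, and the trained vectors are strongly correlated with the weights. Moreover, their analysis writes a complex matrix as two independent dense matrices. This device is unavailable when the amount of sharing grows with the width.

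This leaves two questions. Which patterns of weight sharing change the features that backpropagation learns? How many parameters does a layer need in order to train like a dense one?

In this paper, we address both questions for MLPs of any fixed depth, trained for any fixed number of steps in the maximal update parametrization [Yang and Hu, 2021].

**Our contributions.** The results are as follows.

- First, for every bounded sharing scheme we prove that equivalence to the dense network holds if and only if finitely many explicit sums of weight covariances have their dense values asymptotically (Theorem 6). Agreement of the predictions on all tasks then forces agreement of the features.
- Second, we classify the algebras with signed multiplication tables whose networks train like real ones (Corollary 7). Complex numbers, quaternions and octonions do. Split-complex numbers, tessarines, split-quaternions and nontrivial group algebras do not.
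- Finally, we locate the parameter threshold. No scheme with $O(n)$ parameters is equivalent to the dense one (Theorem 9). A random subspace is equivalent exactly when $p/n\to\infty$ (Corollary 10). Up to logarithms, the same threshold holds for every evenly shared balanced pattern, including sparse and block-circulant ones, given random signs or an odd activation (Theorem 11).

**Organization.** Section 2 defines weight-shared networks and their training. Section 3 gives the criterion and applies it to hypercomplex networks. Section 4 treats the number of parameters. Sections 5 and 6 discuss related work and conclude. All proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf 1$ for the all-ones vector. For an array $X$ of any shape, $\|X\|_n^2$ is the sum of its squared entries divided by the width $n$. We put $\langle u,v\rangle=u^\top v/n$.

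### 2.1 Weight-Shared Neural Networks

**Definition 1 (Sharing scheme)** *A scheme of width $n$ is a list of matrices $A_1,\dots,A_p\in\mathbb R^{n\times n}$ with $p\le n^2$. Its weight matrix and covariance operator are*
$$W(\theta)=\sum_{\nu=1}^p\theta_\nu A_\nu,\qquad C(M)=\sum_{\nu=1}^p\operatorname{tr}(A_\nu^\top M)A_\nu .$$

We always consider sequences of schemes with $n\to\infty$. A random scheme is independent of the initial parameters. The *dense* scheme consists of the matrices $e_ie_j^\top/\sqrt n$, and has $C(M)=M/n$.

On an input $x\in\mathbb R^d$, the network with $L\ge2$ hidden layers computes
$$z^1=Ux,\qquad h^\ell=\phi(z^\ell),\qquad z^\ell=W^\ell h^{\ell-1}\ \ (2\le\ell\le L),\qquad f=\langle a,h^L\rangle, \tag{1}$$
where $W^\ell=W(\theta^\ell)$. The first and last layers are unconstrained. Backpropagation computes
$$b^L=a,\qquad \delta^\ell=\phi'(z^\ell)\odot b^\ell,\qquad b^{\ell-1}=(W^\ell)^\top\delta^\ell. \tag{2}$$

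All entries of $U_0,\theta_0^2,\dots,\theta_0^L,a_0$ are independent standard Gaussians. Step $t$ is a gradient step on these parameters, with input $x_t$, loss $\mathcal L_t$, and learning rate $n\eta_{t,\ell}$ in layer $\ell$. With $\chi_t=\mathcal L_t'(f_t)$, this gives
$$\begin{aligned}
U_{t+1}&=U_t-\eta_{t,1}\chi_t\,\delta_t^1x_t^\top,\\
W^\ell_{t+1}&=W^\ell_t-\eta_{t,\ell}\chi_t\,C\big(\delta_t^\ell(h_t^{\ell-1})^\top\big),\\
a_{t+1}&=a_t-\eta_{t,L+1}\chi_t\,h_t^L .
\end{aligned}\tag{3}$$
A test input is a step with zero learning rates.

**Assumption 2** *The numbers $L,d,T$, the activation $\phi$, and the $x_t,\mathcal L_t,\eta_{t,\ell}$ for $0\le t\le T$ do not depend on $n$. The activation has three bounded continuous derivatives, and each loss has a bounded continuous second derivative. We call such a choice a task.*

This covers tanh, sigmoid, softplus and GELU. Remark 8 treats ReLU.

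### 2.2 The Feature-Learning Limit

For the dense scheme, (1)–(3) is the maximal update parametrization. Each output $f_t$ converges to a constant $\mathring f_t$. The neurons of layer $\ell$ behave as independent copies of a random vector $(Z_t^\ell,B_t^\ell)_{t\le T}$, which in general moves by order one during training [Yang and Hu, 2021]. Appendix A defines these limits by a recursion, which is all that our proofs use.

Suppose $(\mathring z_t^\ell,\mathring b_t^\ell)_{t\le T}$ consists of $n$ independent copies of that random vector, constructed on the same probability space as the network. We measure the error of this coupling by
$$\mathcal E_n=\max_{t,\ell}\Big(|f_t-\mathring f_t|+\|z_t^\ell-\mathring z_t^\ell\|_n+\|b_t^\ell-\mathring b_t^\ell\|_n\Big).$$

The next definition adapts that of Tan et al. [2022] to this regime.

**Definition 3** *A scheme is asymptotically equivalent to the dense scheme if $f_t\to\mathring f_t$ in probability for every task and every $t\le T$.*

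## 3 Comparison of training dynamics between weight-shared and dense networks

In this section, we reduce equivalence to a calculation with the covariances of a single weight matrix.

### 3.1 Bounded schemes and their defect

**Definition 4** *A scheme is bounded if there is a constant $K$, independent of $n$, such that $\sum_\nu(u^\top A_\nu v)^2\le K/n$ for all unit vectors $u,v$.*

In words, no rank-one direction has more than $K$ times its dense variance. The condition holds for layers over any fixed algebra, and with high probability for random subspaces of dimension at least $n$.

Let $W=W(\theta)$ with $\theta$ standard Gaussian. The deviation from the dense covariance is the array
$$\tau_{ijkl}=\mathbb E_\theta[W_{ij}W_{kl}]-\tfrac1n\mathbb 1\{i=k,\ j=l\}.$$
For a set $S$ of the four index names $i,j,k,l$, let $\tau^S$ be the array obtained by summing over the indices in $S$.

**Definition 5 (Defect)** *With $R_1=\mathbb E_\theta WW^\top$ and $R_2=\mathbb E_\theta W^\top W$, the defect of a scheme is*
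$$\Delta=\max_{S\subsetneq\{i,j,k,l\}}\|\tau^S\|_n+\sum_{m=1,2}\big(\|R_m-I\|_n+\|R_m\mathbf 1-\mathbf 1\|_n\big).$$

The term $S=\emptyset$ measures the total amount of sharing. The arrays $\tau^{jl}=\operatorname{Cov}(W\mathbf 1)-I$ and $\tau^{ik}=\operatorname{Cov}(W^\top\mathbf 1)-I$ measure correlations among row sums and among column sums. These matter because an activation with nonzero mean gives the features a component along $\mathbf 1$.

### 3.2 Asymptotic equivalence with feature learning

**Theorem 6 (Criterion)** *For a deterministic bounded scheme, the following are equivalent.*

*(a) The scheme is asymptotically equivalent to the dense scheme.*

*(b) $\Delta\to0$.*

*(c) For every task there is a coupling with $\mathcal E_n\to0$ in probability.*

*The implication (b)⇒(c) also holds when the layers use different schemes. It holds for random schemes if they are bounded with probability tending to one and $\Delta\to0$ in probability.*

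The proof is in Appendices B and C. Its key point is that one trilinear map, $(u,v,w)\mapsto C(uv^\top)w$, plays two roles. It describes a gradient step. It also describes, approximately, the conditional mean of the initial weights given the products computed so far. Condition (b) says that this map has its dense value on vectors with independent coordinates. We construct such vectors alongside the network and show that the network stays close to them.

### 3.3 Complex and hypercomplex networks

Consider a real algebra with basis $e_1,\dots,e_r$ and products $e_\alpha e_\beta=s_{\alpha\beta}e_{\alpha\circ\beta}$, where $s_{\alpha\beta}=\pm1$ and $\circ$ is a Latin square. Let $L_\alpha$ be the matrix of left multiplication by $e_\alpha$. A layer of $n/r$ neurons over this algebra is the scheme
$$n^{-1/2}E_{IJ}\otimes L_\alpha,\qquad I,J\le n/r,\quad\alpha\le r,$$
where the $E_{IJ}$ are matrix units. Equations (1)–(3) then describe an algebra-valued MLP with real inputs, real output and split activation, trained by real-valued backpropagation.

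Define a second table by $s'_{\alpha,\alpha\circ\beta}=s_{\alpha\beta}$. It lists the signs by product instead of by right factor.

**Corollary 7 (Hadamard criterion)** *This scheme is asymptotically equivalent to the dense scheme if and only if $s$ and $s'$ are both Hadamard matrices. In the standard bases, this holds for the complex numbers, quaternions and octonions. It fails for the split-complex numbers, tessarines, split-quaternions and all group algebras with $r\ge2$.*

**Discussion about complex inputs.** Complex data are covered if the first layer acts freely on their real and imaginary parts. A complex-linear first layer is different. A step on the input $\zeta$ moves its pre-activation at $\zeta'$ by a multiple of $(\zeta^*\zeta')\delta^1$, whereas a real layer gives $\Re(\zeta^*\zeta')\delta^1$. At $\zeta'=i\zeta$, the first moves and the second does not. So complex structure can affect features through its contact with complex data. Corollary 7 shows that complex hidden layers alone have no effect in the limit.

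**Remark 8** *The implication (b)⇒(c) holds for ReLU, and hence for $\mathbb C$ReLU, whenever no $Z_t^\ell$ has an atom at zero. This is the case if $x_0,\dots,x_T$ are linearly independent. See Appendix C.*

## 4 The number of parameters needed for dense training dynamics

In this section, the amount of sharing grows with the width, and we no longer assume boundedness.

### 4.1 Linearly many parameters never suffice

We call a scheme *balanced* if $\sum_\nu A_\nu A_\nu^\top=\sum_\nu A_\nu^\top A_\nu=I$.

**Theorem 9 (Lower bound)** *Every scheme, deterministic or random, that is asymptotically equivalent to the dense scheme has $p/n\to\infty$. Moreover, there are a task with odd activation and an absolute constant $c_0>0$ such that every balanced scheme and every coupling satisfy*
$$\mathbb P\big(\mathcal E_n\ge c_0\sqrt{n/p}\big)\ge c_0 .$$

**Corollary 10 (Random subspaces)** *Let all entries of $A_1,\dots,A_p$ be independent $\mathcal N(0,1/(np))$ variables. This scheme is asymptotically equivalent to the dense scheme if and only if $p/n\to\infty$.*

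Both results are proved in Appendix D.

### 4.2 Nearly linearly many parameters suffice

Structured schemes with heavy sharing are often unbounded. For example, circulant blocks of size $r$ multiply the learning rate by order $r$ along each Fourier mode. An error concentrated on one mode could therefore grow by this factor in a single step. The following theorem shows that training does not excite this instability.

Let $\|C\|$ be the largest eigenvalue of $C$. A balanced scheme has $\operatorname{tr}C=n$. If its matrices are orthogonal to one another and of equal norm, then $\|C\|=n/p$.

**Theorem 11 (Upper bound)** *Consider any deterministic balanced scheme with $\|C\|\le1$, and any task. Suppose one of the following holds.*

***Condition 1** In each hidden layer, $A_\nu$ is replaced by $\Lambda A_\nu\Lambda'$, where $\Lambda,\Lambda'$ are diagonal matrices of uniform random signs. All signs are independent and are not trained.*

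***Condition 2** The activation $\phi$ is odd.*

*Then there are a coupling and a constant $c$, depending only on the task, such that*
$$\mathcal E_n=O_{\mathbb P}\big(\|C\|^{1/2}\log^cn\big).$$

The proof is in Appendix E. When $\|C\|=n/p$, the bound matches Theorem 9 up to logarithms. In particular, if $p/n$ grows faster than every power of $\log n$, the signed scheme is asymptotically equivalent to the dense one.

**Discussion about Condition 1.** Take any pattern in which each row and column has $m$ nonzero entries of the form $\pm\theta_\nu/\sqrt m$. Suppose each parameter occurs at most $r$ times, and at most once in any row or column. The pattern is balanced and has $\|C\|\le r/m$, regardless of where the entries lie. This includes block-circulant matrices with blocks as large as $n/\mathrm{polylog}(n)$. A single circulant block is excluded by Theorem 9. For a regular sparse mask without sharing, the signs can be absorbed into the parameters and are unnecessary.

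**Discussion about Condition 2.** For tanh no signs are needed, and every algebra of Section 3.3 gives the dense limit. The failures in Corollary 7 thus require an activation that is not odd.

In either case, the bound is the one obtained for a dense layer of width $p/n$. For feature learning, the number of parameters per neuron acts as the effective width.

## 5 Related work

The closest work is Tan et al. [2022], from which we take the question and the idea of asymptotic equivalence. Experiments comparing complex and real networks include Mönning and Manandhar [2018] and Kumar [2026], and Wu et al. [2023] compare single neurons theoretically. Waber et al. [2026] and Bauer et al. [2026] study how symmetry or sharing affects feature learning when it is matched to structure in the data.

The dense feature-learning limit is due to Yang and Hu [2021]; see also Bordelon and Pehlevan [2022]. Golikov and Yang [2022] extend Tensor Programs to independent non-Gaussian entries. Tensor Programs can express a layer over a fixed algebra, but a program of fixed length cannot express general sharing that grows with the width. Qiu et al. [2024] and Dey et al. [2024] derive scaling rules for structured and sparse layers and test them empirically.

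Our coupling builds on Gaussian conditioning [Bolthausen, 2014, Bayati and Montanari, 2011] and on revealing a random matrix one product at a time [Lu, 2021]. Universality of message passing is known for several structured ensembles, including randomly signed and convolutional ones [Dudeja et al., 2023, Wang et al., 2024, Daniels et al., 2022]. There the matrix stays fixed, so the shared update $C(\delta h^\top)$ does not arise. The quantity $\|C\|^{1/2}$ is the parameter that Bandeira et al. [2023] use to control spectra of Gaussian matrices with dependent entries. Random signs in circulant layers appear in Cheng et al. [2015].

## 6 Conclusion

In this paper, we characterize the bounded sharing schemes that train like dense layers when features are learned. We also show that the parameter threshold for this behavior is linear in the width, up to logarithms. On real inputs, complex, quaternion and octonion networks belong to the class of the real network. The results concern MLPs, plain stochastic gradient descent and a fixed number of steps. It remains open whether the logarithms in Theorem 11 can be removed, and what limits arise when $p$ is proportional to $n$.

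## A The Dense Limit

Give each layer its own supply of standard Gaussian variables, all independent. Layer 1 contains $\mathring U\in\mathbb R^d$, and layer $L$ contains $\mathring a$. A *variable of layer $\ell$* is a function of finitely many Gaussians of that layer.

**Products with the initial weights.** A *forward query* to $W_0^\ell$ takes a variable $X$ of layer $\ell-1$ and returns a variable $\mathcal W^\ell[X]$ of layer $\ell$. A *backward query* goes the other way and returns $\widetilde{\mathcal W}^\ell[X]$.

For each $\ell$ we keep a list of triples $(Q_m,\Gamma_m,Y_m)$, each marked forward or backward. The list is initially empty. Suppose $X$ is outside the span of the $Q_m$ of the same direction. Then we append a triple $(Q,\Gamma,Y)$. Here $Q$ is the $L^2$-normalized component of $X$ orthogonal to that span, $\Gamma$ is an unused Gaussian of the receiving layer, and
$$Y=\Gamma+\sum_{m\text{ of opposite direction}}\mathbb E[Q\Gamma_m]\,Q_m. \tag{4}$$
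Whether or not a triple was appended, the query returns $\sum_m\mathbb E[XQ_m]Y_m$, summed over the triples of the same direction.

**Training.** Put $H=\phi(Z)$, $D=\phi'(Z)B$, $\mathring f_t=\mathbb E[B_t^LH_t^L]$ and $c_{s,\ell}=\eta_{s,\ell}\mathcal L_s'(\mathring f_s)$. In the order of the forward and backward passes, define
$$\begin{aligned}
Z_t^1&=\mathring U^\top x_t-\sum_{s<t}c_{s,1}(x_s^\top x_t)D_s^1,\\
Z_t^\ell&=\mathcal W^\ell[H_t^{\ell-1}]-\sum_{s<t}c_{s,\ell}\,\mathbb E[H_s^{\ell-1}H_t^{\ell-1}]\,D_s^\ell,\\
B_t^L&=\mathring a-\sum_{s<t}c_{s,L+1}H_s^L,\\
B_t^{\ell-1}&=\widetilde{\mathcal W}^\ell[D_t^\ell]-\sum_{s<t}c_{s,\ell}\,\mathbb E[D_s^\ell D_t^\ell]\,H_s^{\ell-1}.
\end{aligned}\tag{5}$$

This construction does not involve the scheme. The dense scheme has $K=1$ and $\Delta=0$, so the implication (b)⇒(c) of Theorem 6 confirms that (5) is the dense limit. Since $\phi'$ is bounded, every variable constructed here grows at most linearly in its Gaussians.

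An *ideal vector* of layer $\ell$ is one of these variables evaluated on $n$ independent copies of the Gaussians of that layer. These copies are independent of the schemes. Ideal vectors of different layers are independent.

## B Coupling a Weight-Shared Network to the Dense Limit

Define $n\times p$ matrices by $G_w\theta=W(\theta)w$ and $\widetilde G_u\theta=W(\theta)^\top u$. Then
$$\xi(u,v):=(u^\top A_\nu v)_\nu=G_v^\top u=\widetilde G_u^\top v,\qquad C(uv^\top)=W(\xi(u,v)). \tag{6}$$

**Lemma B.12** *Fix a deterministic scheme. Let the pairs $(v_j,w_j)$ be i.i.d., and let the $u_k$ be i.i.d. and independent of them. Suppose their laws are fixed and have finite fourth moments. Then*
$$\|G_wG_v^\top-\langle v,w\rangle I\|_n,\qquad\|G_w\widetilde G_u^\top\|_n,\qquad\|C(uv^\top)w-\langle v,w\rangle u\|_n \tag{7}$$
*have $L^2$ norms $O(\Delta+n^{-1/2})$. If the scheme is balanced and $u,v,w$ are centered, their $L^2$ norms are $O(\|C\|^{1/2})$.*

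**Proof** The three arrays have entries
$$\sum_{j,l}\tau_{ijkl}w_jv_l,\qquad\sum_{j,k}\tau_{ijkl}w_ju_k+\frac{u_iw_l}{n},\qquad\sum_{j,k,l}\tau_{ijkl}w_ju_kv_l .$$
The array $uw^\top/n$ contributes $O(n^{-1/2})$. Denote means by $\mu$ and centered variables by primes, and let $\kappa=\operatorname{Cov}(v_1,w_1)$. Expand
$$u_k=\mu_u+u_k',\qquad w_jv_l=\mu_w\mu_v+\mu_wv_l'+w_j'\mu_v+\kappa\mathbb 1\{j=l\}+X_{jl},$$
where $X_{jl}=w_j'v_l'-\kappa\mathbb 1\{j=l\}$.

Among the entries of the centered array $X$, the entry $X_{jl}$ is correlated only with itself and $X_{lj}$. So the covariance operators of $u',v',w'$ and $X$ have bounded norm. By independence, the same holds for the tensor products of $u'$ with $v'$, $w'$ and $X$.

A term without $\kappa\mathbb 1\{j=l\}$ therefore has mean square $O(\|\tau^S\|_n^2)$, where $S$ is the set of indices at which a mean was chosen. Since $\sum_j\tau_{ijkj}=(R_1-I)_{ik}$, the remaining terms have mean square $O(\|R_1-I\|_n^2+\|R_1\mathbf 1-\mathbf 1\|_n^2)$. This proves the first claim.

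In the balanced and centered case only $S=\emptyset$ remains. There $\|\tau\|_n^2=(\operatorname{tr}C^2-1)/n\le\|C\|$, and $\|C\|\ge\operatorname{tr}C/n^2=1/n$. ■

The lemma also applies to the transposed scheme $(A_\nu^\top)$, which has the same $\Delta$ and $\|C\|$.

To prove Theorems 6 and 11 together, we give two readings to the words *tame* and *small*.

- In **reading I**, tame means $O_{\mathbb P}(1)$ and small means $o_{\mathbb P}(1)$.
- In **reading II**, the scheme is balanced and $\|C\|\le1$. Tame means $O_{\mathbb P}(\log^cn)$ and small means $O_{\mathbb P}(\|C\|^{1/2}\log^cn)$, for some $c$ depending on the task.

In both readings, $n^{-1/2}$ is small, small quantities are tame, and a tame quantity times a small one is small. By Markov's inequality, a quantity is small if its conditional $L^2$ norm is small. We write $X\approx Y$ if $\|X-Y\|_n$ is small.

**Proposition B.13** *In either reading, suppose every hidden matrix satisfies the following.*

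*(H1) For ideal vectors $v,w$ of layer $\ell-1$ and $u$ of layer $\ell$, the quantities (7) are small and $\|G_w\|$ is tame. The same holds for the transposed scheme with the two layers exchanged.*

*(H2) $\|W_0^\ell\|$ is tame. For the network's own vectors $h=h_t^{\ell-1}$ and $\delta=\delta_t^\ell$, the norms $\|G_h\|$ and $\|C(\delta h^\top)\|$ are tame whenever $\|h\|_n$ and $\|\delta\|_n$ are.*

*Then there is a coupling for which $\mathcal E_n$ is small.*

**Proof** Append zero matrices, with unused Gaussian parameters, until $p\ge2(T+1)n$. This does not change the network.

**Constructing the ideal vectors.** Use the rows of $U_0$ and the entries of $a_0$ as the copies of $\mathring U$ and $\mathring a$. We process the triples of Appendix A in their order of creation. For each triple we construct a vector $g_m\in\mathbb R^n$ of copies of $\Gamma_m$. Let $\mathcal F$ be generated by the schemes, $U_0$, $a_0$ and the vectors $g_m$ constructed so far.

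We maintain the following property. In each layer, $g_m=V_m\theta_0$ for $\mathcal F$-measurable $n\times p$ matrices $V_m$ whose rows are jointly orthonormal. Given $\mathcal F$, the vectors $\theta_0^\ell$ are independent, and each has law
$$\mathcal N\Big(\sum_mV_m^\top g_m,\ P\Big),\qquad P=I-\sum_mV_m^\top V_m,$$
where the sums run over the triples of that layer.

Consider the next triple $(Q,\Gamma,Y)$. The ideal vector $q$ of $Q$ is $\mathcal F$-measurable. Put $G=G_q$ for a forward triple and $G=\widetilde G_q$ for a backward one. Since $P$ has rank at least $n$, there is a measurable polar decomposition
$$GP=NV,\qquad N=(GPG^\top)^{1/2},\qquad VV^\top=I,\qquad VP=V.$$
Set $g=V\theta_0$. This vector is standard Gaussian and independent of $\mathcal F$, and Gaussian conditioning preserves the stated property. Hence the ideal vectors have exactly the joint law required in Appendix A.

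**Comparing $V$ with $G$.** Let $q_m,G_m$ belong to the earlier triples of this layer. We show by induction that $V\approx G$. The $Q$'s of one direction are orthonormal, so (H1) gives $GG^\top\approx I$ and $GG_m^\top\approx0$. Therefore
$$\|G-GP\|_n\le\sum_m\|GV_m^\top\|_n\le\sum_m\big(\|GG_m^\top\|_n+\|G\|\,\|V_m-G_m\|_n\big)$$
is small. It follows that $N^2=GPG^\top\approx I$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we get $N\approx I$. Thus $V\approx NV=GP\approx G$.

**Products with ideal vectors.** We have the exact identity
$$G\theta_0=g+(N-I)g+\sum_mG(V_m-G_m)^\top g_m+\sum_mGG_m^\top g_m. \tag{8}$$
The conditional $L^2$ norm of $\|(N-I)g\|_n$ is $\|N-I\|_n$, which is small. Likewise, $g_m$ is independent of $V_m-G_m$, so $(V_m-G_m)^\top g_m\approx0$. The matrix $G$ may depend on $g_m$, but its operator norm is tame. Hence the second and third terms of (8) are small.

Suppose the new triple is forward. By (6) and (H1),
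$$GG_m^\top g_m=\begin{cases}C(g_mq_m^\top)q\approx\langle q_m,q\rangle g_m\approx0,&m\text{ forward},\\[2pt] C(q_mg_m^\top)q\approx\langle g_m,q\rangle q_m\approx\mathbb E[Q\Gamma_m]\,q_m,&m\text{ backward}.\end{cases}$$
A backward triple is handled with the transposed scheme. So $G\theta_0$ differs by a small amount from the ideal vector of (4). By linearity, for every query, $W_0^\ell$ or its transpose sends the ideal input to the ideal answer up to a small error.

**Following the trained network.** We now induct along the computation (1)–(3). The claim is that each vector or scalar differs from its ideal counterpart, marked with a ring, by a small amount. In particular, all earlier vectors have tame $\|\cdot\|_n$ norms. There are four kinds of operation, besides addition.

1. *Initial weights.* We have $W_0h=W_0\mathring h+W_0(h-\mathring h)$. The first term was just treated, and the second is small by (H2). The transpose is the same.

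2. *Weight updates.* Let $\delta,h$ come from an earlier step, and let $h'$ be the current input to the layer. By (6), (H1) and (H2),
$$\xi(\delta,h)-\xi(\mathring\delta,\mathring h)=G_h^\top(\delta-\mathring\delta)+\widetilde G_{\mathring\delta}^\top(h-\mathring h)\approx0 .$$
Consequently,
$$C(\delta h^\top)h'-C(\mathring\delta\mathring h^\top)\mathring h'=C(\delta h^\top)(h'-\mathring h')+G_{\mathring h'}\big(\xi(\delta,h)-\xi(\mathring\delta,\mathring h)\big)\approx0 .$$
By (H1), $C(\mathring\delta\mathring h^\top)\mathring h'\approx\mathbb E[HH']\mathring\delta$, as (5) requires. In the backward pass, transpose the update and use $\widetilde G_{\mathring\delta'}$ in place of $G_{\mathring h'}$.

3. *Scalars.* Cauchy–Schwarz and Chebyshev's inequality show that $|f_t-\mathring f_t|$ is small. Since $\mathcal L_t'$ is Lipschitz, the error in $\chi_t$ is small too, and multiplication by $\chi_t$ preserves the claim.

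4. *Activations.* The function $\phi$ is Lipschitz and $\phi'$ is bounded. The only remaining error is $e=(\phi'(z)-\phi'(\mathring z))\odot\mathring b$. In reading II it is small, because $\phi'$ is Lipschitz and $\|\mathring b\|_\infty=O_{\mathbb P}(\sqrt{\log n})$. In reading I, put $o_r(s)=\sup_{|s'-s|\le r}|\phi'(s')-\phi'(s)|$. Then
$$\|e\|_n^2\le\|o_r(\mathring z)\odot\mathring b\|_n^2+\frac{4\|\phi'\|_\infty^2}{r}\,\|\mathring b\odot\mathring b\|_n\,\|z-\mathring z\|_n. \tag{9}$$
The right side tends in probability to $\mathbb E[o_r(Z)^2B^2]$, which tends to zero with $r$.

The number of operations does not depend on $n$, so $\mathcal E_n$ is small. ■

## C Proof of Theorem 6 and Corollary 7: The criterion

### C.1 Sufficiency

Assume (b). Boundedness and Cauchy–Schwarz give, for all vectors,
$$\|G_w\|,\ \|\widetilde G_w\|\le\sqrt K\|w\|_n,\qquad\|C(uv^\top)\|\le K\|u\|_n\|v\|_n. \tag{10}$$
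For unit vectors, $u^\top W_0v$ is Gaussian with variance at most $K/n$. A union bound over two $1/4$-nets of size at most $9^n$ gives $\|W_0\|=O_{\mathbb P}(1)$.

These bounds and Lemma B.12 establish (H1) and (H2) in reading I. For a random scheme, we apply them conditionally on the scheme. The hypotheses concern one layer at a time, so the layers may differ. Proposition B.13 now gives (c), and (c) implies (a).

**Proof of Remark 8.** In reading I, we used only that $\phi$ is Lipschitz and that $\phi'$ is bounded and almost surely continuous at each $Z_t^\ell$; see (9). This proves the first assertion.

If the inputs are linearly independent, $Z_t^1$ is a function of earlier Gaussians plus a nondegenerate Gaussian independent of them. Then $\operatorname{ReLU}(Z_t^1)$ has positive conditional variance, so it is outside the span of the earlier features. Its query creates a new Gaussian, which enters $Z_t^2$ with nonzero coefficient. Repeating this argument through the layers shows that each $Z_t^\ell$ has a density.

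### C.2 Necessity

Assume (a). Take $L=d=2$, $\phi(s)=1+s$ and $\mathcal L_t(f)=-f$. Let $g_1,g_2$ be the columns of $U_0$. The inputs $0,e_1,e_2$ have first-layer features $\mathbf 1,\mathbf 1+g_1,\mathbf 1+g_2$. Let $v,w$ be any of these three vectors.

**Reading an update from the outputs.** First update only $a$, on input $0$ with rate $\gamma\in\{0,1\}$. It becomes
$$u=a_0+\gamma(\mathbf 1+W_0\mathbf 1).$$
Next update only the hidden matrix, on the input of $v$ with rate $\alpha$. It becomes $W=W_0+\alpha M$, where $M=C(uv^\top)$.

Finally, with rate $\beta$, update either $a$ on the input of $w$, or $U$ on $e_1$. The subsequent outputs on those inputs are, respectively,
$$\langle u,\mathbf 1+Ww\rangle+\beta\|\mathbf 1+Ww\|_n^2,\qquad\langle u,\mathbf 1+W(\mathbf 1+g_1)\rangle+\beta\|W^\top u\|_n^2. \tag{11}$$

Run these tasks from the same initialization for $\alpha\in\{0,1,2\}$ and $\beta\in\{0,1\}$. Interpolation and (a) show that every coefficient of the polynomials (11) has its dense limit. The coefficients include $\langle u,Mw\rangle$, $\|Mw\|_n^2$ and $\|M^\top u\|_n^2$. The case $\gamma=\alpha=0$, $w=\mathbf 1$ also shows that $\|u\|_n^2$ has its dense limit $1+2\gamma$.

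In the dense network, $Mw=\langle v,w\rangle u$ and $M^\top u=\|u\|_n^2v$ exactly. Expanding squares therefore gives
$$\|Mw-\langle v,w\rangle u\|_n\to0,\qquad\|M^\top u-(1+2\gamma)v\|_n\to0 \tag{12}$$
in probability. By (10), these quantities have bounded fourth moments. So (12) holds in $L^2$, and we may take conditional expectations inside the norms. Note that $u$ is independent of $g_1,g_2$.

**The forward relation.** The first relation in (12) holds for $u=a_0$. Averaging over $u$ when $\gamma=1$ shows that it also holds for $u=\mathbf 1$.

Take $v=\mathbf 1+g_1$ and $w=\mathbf 1+g_2$. By orthogonality, the mean squares for these two choices of $u$ add up to $\sum_{S\subseteq\{j,k,l\}}\|\tau^S\|_n^2$. Since $\tau_{ijkl}=\tau_{klij}$, we obtain $\|\tau^S\|_n\to0$ whenever $S$ omits $i$ or $k$.

Now take $v=w=\mathbf 1+g_1$ and average over $g_1$. This gives $\|(\tau^{jl}+R_1-I)u\|_n\to0$ in $L^2$ for $u=a_0$ and $u=\mathbf 1$. Hence both $R_1$ terms of $\Delta$ tend to zero.

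**The backward relation.** Put $\Psi(X)=\sum_\nu A_\nu^\top XA_\nu$, so that $M^\top u=\Psi(uu^\top)v$. Take $v=\mathbf 1+g_1$. For a deterministic matrix $X$,
$$\mathbb E\|Xv\|_n^2=\|X\mathbf 1\|_n^2+\|X\|_n^2 .$$
Averaging the second relation in (12) over $u$, with $\gamma=0$, thus shows that both $R_2$ terms of $\Delta$ tend to zero.

For $\gamma=1$ we have $\mathbb Euu^\top=2I+\mathbf 1\mathbf 1^\top+\tau^{jl}$. For a unit vector $y$, boundedness gives $\|G_y\|_F^2\le K$, and so
$$y^\top\Psi(X)v=\operatorname{tr}(G_y^\top XG_v)\le K\|X\|_F\|v\|_n .$$
It follows that $\|\Psi(\tau^{jl})v\|_n\le K\|\tau^{jl}\|_n\|v\|_n\to0$. What remains of (12) is $\|(\Psi(\mathbf 1\mathbf 1^\top)-I)v\|_n\to0$ in $L^2$. This controls $\tau^{ik}$, $\tau^{ikl}$ and $\tau^{ijk}$, which are the remaining arrays. Hence $\Delta\to0$. ■

### C.3 Algebras

The $L_\alpha$ are signed permutation matrices with disjoint supports. So the scheme is balanced and has $\|C\|=r/n$. In particular, it is bounded with $K=r$.

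The entries of $\tau$ are $O(1/n)$. They vanish unless $i,k$ lie in one block and $j,l$ lie in one block. If $S$ contains neither $\{i,k\}$ nor $\{j,l\}$, then $\tau^S$ has $O(n^2)$ nonzero entries of size $O(1/n)$, so $\|\tau^S\|_n\to0$.

The vectors $L_\alpha\mathbf 1$ are the rows of $s'$, and the vectors $L_\alpha^\top\mathbf 1$ are the rows of $s$. Therefore
$$\tau^{jl}=I_{n/r}\otimes\big(r^{-1}s'^\top s'-I_r\big),\qquad\tau^{ik}=I_{n/r}\otimes\big(r^{-1}s^\top s-I_r\big).$$
Their $\|\cdot\|_n$ norms do not depend on $n$. The arrays with $|S|=3$ are these matrices applied to $\mathbf 1$. Thus $\Delta\to0$ exactly when $s$ and $s'$ are Hadamard.

For the complex numbers, quaternions and octonions, $\|xy\|=\|x\|\|y\|$. Left multiplication $L_x$ is then $\|x\|$ times an orthogonal matrix. So $\|L_x\mathbf 1\|^2=\|L_x^\top\mathbf 1\|^2=r\|x\|^2$ for every $x$, which is the Hadamard property of both tables.

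In each of the other listed algebras, the row of $s$ belonging to the unit and one further row consist entirely of $+1$. For split-complex numbers and tessarines, take the generator $j$ with $j^2=1$. For split-quaternions with $i^2=-1$ and $j^2=1$, take $k=ij$. For a group algebra, take any nonidentity element. ■

## D Proof of Theorem 9 and Corollary 10: The linear threshold

**Proof of Theorem 9.** Take $L=d=2$, $\phi(s)=s$ and $\mathcal L_t(f)=-f$. Update only the hidden matrix on $e_1$ with rate $\alpha$, and then only $a$ on $e_2$ with rate $\beta$. In the subsequent output on $e_2$, the coefficients of $\beta$ and $\alpha^2\beta$ are
$$X=\|W_0g_2\|_n^2,\qquad Y=\|C(a_0g_1^\top)g_2\|_n^2 .$$
As in Appendix C.2, equivalence forces $(X,Y)\to(1,0)$ in probability.

Condition on the scheme. Since $C$ has rank at most $p$,
$$\mathbb EX=\frac{\operatorname{tr}C}{n},\qquad\mathbb EY=\frac{\operatorname{tr}C^2}{n}\ge\frac np(\mathbb EX)^2 .$$
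The variable $Y$ is a nonnegative polynomial of degree six in Gaussians. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(Y\ge\frac12\mathbb EY)\ge c_1$ for an absolute constant $c_1>0$.

If $\mathbb EX\le1/4$, then $\mathbb P(X\le1/2)\ge1/2$. Otherwise, $\mathbb P(Y\ge n/(32p))\ge c_1$. One of these alternatives holds for every realization of the scheme. So $(X,Y)\to(1,0)$ is impossible along a subsequence on which $p/n$ is bounded.

For the second claim, evaluate on $e_2$ before and after the hidden update with $\alpha=1$. The pre-activation $z^2$ changes by $\sqrt Y$ in the norm $\|\cdot\|_n$. By (5), its ideal counterpart does not change. Hence $2\mathcal E_n\ge\sqrt Y$ under every coupling. A balanced scheme has $\mathbb EY\ge n/p$, and the claim follows. ■

**Proof of Corollary 10.** Necessity follows from Theorem 9. Suppose $p/n\to\infty$. A union bound over nets of three unit spheres shows that, with probability tending to one,
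$$\sup_{\|u\|=\|v\|=\|y\|=1}\sum_\nu y_\nu\,u^\top A_\nu v=O\Big(\sqrt{\tfrac{p+2n}{np}}\Big)=O(n^{-1/2}).$$
So the scheme is bounded with probability tending to one.

Each of the $n^{4-|S|}$ entries of $\tau^S$ is a sum of $p$ independent centered products of two Gaussians. Each product has variance at most $2n^{|S|}/(np)^2$. Hence $\mathbb E\|\tau^S\|_n^2\le2n/p$. The matrices $R_1,R_2$ are sample covariance matrices of $np$ standard Gaussian vectors, so their terms in $\Delta$ have mean square $O(1/p)$. Thus $\Delta\to0$ in probability, and Theorem 6 applies. ■

## E Proof of Theorem 11: Unbounded schemes

We verify (H1) and (H2) in reading II. Under Condition 2, put $\Lambda=\Lambda'=I$.

### E.1 Ideal vectors

For ideal vectors $u,v,w$, the quantities (7) for the signed scheme equal those for the original scheme at $\Lambda u,\Lambda'v,\Lambda'w$. These three vectors meet the independence assumptions of Lemma B.12.

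Their entries also have symmetric laws. Under Condition 1 this is immediate. Under Condition 2, induction in Appendix A shows that every variable is an odd function of the Gaussians of its layer. So the centered case of Lemma B.12 applies, and the quantities (7) are small.

For the original scheme, $G_w=\sum_jw_jG_{e_j}$, with
$$\sum_jG_{e_j}G_{e_j}^\top=I,\qquad\Big\|\sum_jG_{e_j}^\top G_{e_j}\Big\|=\|C\|\le1 .$$
Condition on the absolute values of the entries of $\Lambda'w$ and apply Theorem F.17. This gives $\|G_{\Lambda'w}\|=O_{\mathbb P}(\log n)$. The transposed scheme is treated identically, so (H1) holds.

### E.2 Regular random vectors

The trained vectors do not have independent coordinates. We control them through their dependence on the initial randomness.

Let $\gamma$ collect all initial Gaussian parameters, and let $\sigma$ collect the $O(n)$ signs, if there are any. For a vector $x(\gamma,\sigma)$, let $d_jx$ be its change when the $j$-th sign is flipped. Let $Jx$ be the matrix with columns $\partial x/\partial\gamma_j$ and $d_jx$. All vectors below are continuously differentiable in $\gamma$, and they and their derivatives have polynomial growth.

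Call a random quantity *moderate* if, for each fixed $q<\infty$, its $L^q$ norm is $O(\log^cn)$ for some $c$. Moderate quantities are tame. They are closed under sums and, by Hölder's inequality, under products. Call a vector $x$ *regular* if $\|Jx\|$ is moderate.

A three-index array $\mathcal T$, with dimensions polynomial in $n$, is *contractive* if its three flattenings into matrices have operator norm at most one. We use two examples.

- The array $\mathcal A_{ij\nu}=(A_\nu)_{ij}$ is contractive, because the scheme is balanced and $\|C\|\le1$.
- The diagonal array is contractive. For it, $\mathcal T(x,y,\cdot)=x\odot y$ and $\|\mathcal T(x,\cdot,\cdot)\|=\|x\|_\infty$.

**Lemma E.14** *If $\mathcal T$ is contractive and $x$ is regular with $\mathbb Ex=0$, then $\|\mathcal T(x,\cdot,\cdot)\|$ is moderate. The same holds in the other two positions.*

**Proof** Write $F=\sum_ix_i\mathcal T_i$, where the $\mathcal T_i$ are the matrix slices. Since $\mathbb EF=0$,
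$$F=(F-\mathbb E_\gamma F)+\mathbb E_\gamma(F-\mathbb E_\sigma F).$$
Apply Theorem F.16 to both terms, using Jensen's inequality for the second. Up to a factor $O(\log n)$, the $L^q$ norm of $\|F\|$ is bounded by those of a Gaussian series and a Rademacher series. Their coefficients are $M_j=\sum_i(Jx)_{ij}\mathcal T_i$, and
$$\sum_jM_jM_j^\top\preceq\|Jx\|^2\sum_i\mathcal T_i\mathcal T_i^\top\preceq\|Jx\|^2I .$$
The same bound holds for $\sum_jM_j^\top M_j$. By Theorem F.17, the conditional $L^q$ norms of the two series are $O(\sqrt{q+\log n}\,\|Jx\|)$. ■

**Lemma E.15** *Let $x,y$ be regular.*

*(i) If $\mathcal T$ is contractive, and $\|\mathcal T(x,\cdot,\cdot)\|$ and $\|\mathcal T(\cdot,y,\cdot)\|$ are moderate, then $\mathcal T(x,y,\cdot)$ is regular.*

*(ii) If $\psi'$ and $\psi''$ are bounded and continuous, then $\psi(x)$ is regular.*

*(iii) Let $\chi=\mathcal L_t'(\langle x,y\rangle)$, and let $w$ be regular. If $\|x\|_n,\|y\|_n,\|w\|_n$ are moderate, then $|\chi|$ is moderate and $\chi w$ is regular.*

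**Proof** (i) By the product rule, $J\mathcal T(x,y,\cdot)$ is the sum of two terms of moderate norm and a remainder. The remainder has columns $\mathcal T(d_jx,d_jy,\cdot)$ at the signs and is zero elsewhere. For any vector $\lambda$, contractivity gives
$$\Big\|\sum_j\lambda_j\mathcal T(d_jx,d_jy,\cdot)\Big\|\le\Big\|\sum_j\lambda_j\,d_jx\,(d_jy)^\top\Big\|_F\le\|Jx\|\,\|Jy\|\,\|\lambda\| .$$

(ii) We have $J\psi(x)=\operatorname{diag}(\psi'(x))Jx+R$, where $|R_{ij}|\le\|\psi''\|_\infty(Jx)_{ij}^2$. Every absolute row sum and column sum of $R$ is at most $\|\psi''\|_\infty\|Jx\|^2$. By Schur's test, so is $\|R\|$.

(iii) The bound on $|\chi|$ follows because $\mathcal L_t'$ is Lipschitz. There are $O(n)$ signs, so
$$\|J\langle x,y\rangle\|=O\Big(n^{-1/2}\big(\|x\|_n\|Jy\|+\|y\|_n\|Jx\|+\|Jx\|\|Jy\|\big)\Big).$$
Hence $\sqrt n\,\|J\chi\|$ is moderate. Finally,
$$\|J(\chi w)\|\le|\chi|\,\|Jw\|+\big(\sqrt n\,\|w\|_n+\|Jw\|\big)\|J\chi\| .\qquad ■$$

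### E.3 The trained vectors

Fix a hidden matrix and a step. Abbreviate $h=h_t^{\ell-1}$, $b=b_t^{\ell-1}$, $z=z_t^\ell$ and $\delta=\delta_t^\ell$. The layer computes
$$\begin{gathered}
\Lambda z=\mathcal A(\cdot,\Lambda'h,\theta_t),\qquad\Lambda'b=\mathcal A(\Lambda\delta,\cdot,\theta_t),\\
\xi=\mathcal A(\Lambda\delta,\Lambda'h,\cdot),\qquad\theta_{t+1}=\theta_t-\eta_{t,\ell}\chi_t\xi .
\end{gathered}\tag{13}$$

**The vectors $\Lambda z,\Lambda\delta,\Lambda'h,\Lambda'b,\xi,\theta_t$ have mean zero.** Under Condition 1, negate $(\theta_0^\ell,\Lambda)$ or negate $(\theta_0^\ell,\Lambda')$. Each operation preserves the law of the initialization. It also preserves $W_0^\ell$ and the signed covariance operator, and hence all $z,h,b,\delta,\chi$ at all times. Both operations negate $\xi$ and $\theta_t$. The first negates $\Lambda z$ and $\Lambda\delta$, and the second negates $\Lambda'h$ and $\Lambda'b$.

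Under Condition 2, negate all initial parameters entering or leaving one layer. Since $\phi$ is odd and $\phi'$ is even, this negates $z,h,b,\delta$ in that layer at all times. It also negates the adjacent parameters and their gradients, and it leaves everything else unchanged. The claim again follows.

**Induction.** We show, in the order of computation, that $\theta_t^\ell$ is regular. We show at the same time that $a_t$, the columns of $U_t$, and all $z,h,b,\delta$ are regular with moderate sup norms. This is clear for the initial parameters. The sign vectors are also regular, with sup norm one.

In the forward pass, $\Lambda'h$ is regular by Lemma E.15(i) for the diagonal array. It and $\theta_t$ are centered. By Lemma E.14, $\|\mathcal A(\cdot,\Lambda'h,\cdot)\|$ and $\|\mathcal A(\cdot,\cdot,\theta_t)\|$ are moderate. So $\Lambda z$ is regular by Lemma E.15(i). It is centered, so its sup norm is moderate by Lemma E.14. Lemma E.15(i) and (ii) now give the claim for $z$, $\phi(z)$ and $\phi'(z)$.

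In the backward pass, $\delta$ is a coordinatewise product of two regular vectors with moderate sup norms, so it has the same properties. The preceding argument, with the first two positions of $\mathcal A$ exchanged, gives the claim for $b$.

For the update, $\xi$ is regular by Lemma E.15(i). The norm $\|\xi\|_n\le\|\mathcal A(\cdot,\Lambda'h,\cdot)\|\,\|\delta\|_n$ is moderate. By Lemma E.15(iii), $\theta_{t+1}$, $a_{t+1}$ and the columns of $U_{t+1}$ are regular. The sup norm bounds for $a_{t+1}$ and $U_{t+1}$ follow from (3). This closes the induction.

**Conclusion.** For the signed scheme,
$$\|W_0\|=\|\mathcal A(\cdot,\cdot,\theta_0)\|,\qquad\|G_h\|=\|\mathcal A(\cdot,\Lambda'h,\cdot)\|,\qquad\|C(\delta h^\top)\|=\|\mathcal A(\cdot,\cdot,\xi)\| .$$
The vectors $\theta_0$, $\Lambda'h$ and $\xi$ are regular and centered, so Lemma E.14 makes all three norms moderate. This is (H2), and Proposition B.13 proves Theorem 11. ■

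## F Probabilistic Tools

We state the two results used in Appendix E. Here $\|F\|_{L^q}=(\mathbb E\|F\|^q)^{1/q}$ with $1\le q<\infty$, and $c_2$ is an absolute constant.

**Theorem F.16 (Pisier, 1986)** *Let $F$ take values in a finite-dimensional normed space. If $F$ is a continuously differentiable function of a standard Gaussian vector $\gamma$, and $F$ and its derivative have polynomial growth, then*
$$\|F-\mathbb EF\|_{L^q}\le\frac\pi2\Big\|\sum_j\gamma_j'\,\partial_jF(\gamma)\Big\|_{L^q}.$$
*If $F$ is a function of a uniform $\sigma\in\{\pm1\}^N$ with $N\ge2$, then*
$$\|F-\mathbb EF\|_{L^q}\le c_2\log N\,\Big\|\sum_j\sigma_j'\,d_jF(\sigma)\Big\|_{L^q}.$$
*The vectors $\gamma'$ and $\sigma'$ are independent copies of $\gamma$ and $\sigma$.*

**Theorem F.17 (Tropp, 2012)** *Let $M_j$ be fixed $d_1\times d_2$ matrices with $\|\sum_jM_jM_j^\top\|\le\varsigma^2$ and $\|\sum_jM_j^\top M_j\|\le\varsigma^2$. Let the $\epsilon_j$ be independent standard Gaussians or independent uniform signs. Then, for $s\ge0$,*
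$$\mathbb P\Big(\Big\|\sum_j\epsilon_jM_j\Big\|\ge s\Big)\le(d_1+d_2)\,e^{-s^2/(2\varsigma^2)} .$$
*In particular, $\|\sum_j\epsilon_jM_j\|_{L^q}\le c_2\,\varsigma\sqrt{q+\log(d_1+d_2)}$.*
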